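# Partial Correlation Estimation at the Optimal Sample Size by Paired Stepwise Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a polynomial-time procedure, `pairstep`, for selecting and estimating the non-zero partial correlations among $p$ Gaussian variables. It is a stepwise regression in which variables enter in pairs. We prove that it recovers all signs from order $s^{-2}\log p$ observations, where $s$ is the smallest non-zero absolute partial correlation. This order is optimal. The only assumption is that the covariance matrix is within a constant factor of a walk-summable covariance plus a term of bounded rank. The assumption holds whenever the eigenvalues are bounded, but it also allows any condition number. The result strengthens the consistency theorem of Peng, Wang, Zhou and Zhu (2009): it needs no incoherence condition, no preliminary estimate of the diagonal and no bound on the number of edges. For walk-summable models, it lowers the best known polynomial-time sample size from $d\,s^{-4}\log p$ to $s^{-2}\log p$, where $d$ is the maximum degree.

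**key words:** concentration network, sign consistency, stepwise regression, walk-summability, condition number

## 1 INTRODUCTION

Covariance selection, introduced by Dempster (1972), asks which entries of the inverse covariance matrix are non-zero. For Gaussian variables these entries are the edges of the conditional independence graph. Write $n$ for the sample size, $p$ for the number of variables, $q$ for the number of edges and $d$ for the maximum degree. Let $s$ be the smallest absolute partial correlation on an edge. Every method needs $n$ to be at least of order $s^{-2}\log p$ (Wang et al. 2010).

Peng et al. (2009) proposed the joint regression estimator `space`. Their main result, Theorem 3, gives estimation and sign consistency under the following assumptions:

- the covariance has bounded eigenvalues (their condition C1);
- an incoherence condition holds (C2);
- an accurate estimate of the diagonal of the concentration matrix is available (D);
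- $p$ is polynomial in $n$, and $q=o(\sqrt{n/\log n})$.

Their error bound, and the signal size that their proof requires, are both of larger order than $q\sqrt{\log n/n}$.

In this paper, we obtain both conclusions at the optimal sample size, using a different polynomial-time estimator. Conditions C2 and D and the restrictions on $p$ and $q$ are dropped. Condition C1 is replaced by a much weaker one, which allows long chains of dependence and strong hubs. The estimation error is of order $\sqrt{q/n}$.

Several later methods remove some of these assumptions. Khare et al. (2015) gave a convex version of `space` with a similar theory. Lee et al. (2025) avoid the preliminary diagonal but need incoherence for selection. So does the analysis of the graphical lasso by Ravikumar et al. (2011). Under C1, the optimal order $s^{-2}\log p$ is already known without incoherence. It is reached by neighborhood selection (Meinshausen and Bühlmann 2006) with concave penalties (C.-H. Zhang 2010) or forward–backward steps (T. Zhang 2011; Johnson et al. 2012). Also under C1, Ren et al. (2015) obtained optimal entrywise estimates. All these guarantees deteriorate as the covariance becomes ill-conditioned.

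A second group of methods does without eigenvalue bounds. Misra et al. (2020) handle every model with order $d\,s^{-2}\log p$ observations, in time $O(p^{2d+1})$. The work closest to ours is Kelner et al. (2020), whose running time has an exponent free of $d$. They treat walk-summable models and the subclass of attractive models, in which all partial correlations are non-negative. The sample sizes compare as follows.

| Models | Earlier, polynomial time | Earlier, time $p^{O(d)}$ | This paper, time $O(np^3)$ |
|---|---|---|---|
| bounded eigenvalues | $s^{-2}\log p$ | – | $s^{-2}\log p$ |
| attractive | $d\,s^{-2}\log(1/s)\log p$ | $s^{-2}\log p$ | $s^{-2}\log p$ |
| walk-summable | $d\,s^{-4}\log p$ | $d\,s^{-2}\log p$ | $s^{-2}\log p$ |
| within a constant factor of walk-summable | none known to us | $d\,s^{-2}\log p$ | $s^{-2}\log p$ |

Our theorem also allows an arbitrary additional covariance term of fixed rank $r$, in time $O(np^{2r+3})$. Kelner et al. (2024) studied prediction with diagonal plus low-rank covariances. They also gave evidence that polynomial-time methods cannot be optimal for all Gaussian graphical models.

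Our main tool is an inequality for greedy selection. Kelner et al. (2020) showed that in a walk-summable model the best single predictor may achieve a negligible part of the possible gain. We show that when $m$ predictors are missing, the best *pair* achieves at least a fraction $1/m$ of it.

Section 2 describes the procedure and Section 3 gives examples of the models covered. The theorems are stated in Section 4, and Section 5 is a summary. All proofs are in the Supplemental Material.

## 2 METHOD

### 2.1 Model

We observe $n$ independent copies of $(y_1,\dots,y_p)^\top\sim N_p(0,\Sigma)$, with $p\ge2$. Let $\Omega=\Sigma^{-1}=(\sigma^{ij})$. The partial correlations are $\rho^{ij}=-\sigma^{ij}/\sqrt{\sigma^{ii}\sigma^{jj}}$, and $\theta=(\rho^{ij})_{i<j}$. Put
$$N_i=\{j\ne i:\rho^{ij}\ne0\},\qquad d_i=|N_i|,\qquad d=\max(1,d_1,\dots,d_p).$$
If there are no edges, set $s=1$. Recall that
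$$y_i=\sum_{j\in N_i}\beta_{ij}y_j+\epsilon_i,\qquad \beta_{ij}=\rho^{ij}\sqrt{\sigma^{jj}/\sigma^{ii}},$$
where $\epsilon_i\sim N(0,1/\sigma^{ii})$ is independent of $\{y_j:j\ne i\}$.

Call a positive definite matrix $W$ *pairwise* if it is a finite sum $\sum_e b_eb_e^\top$, where each $b_e$ has one or two non-zero entries. Boman et al. (2005) call this factor width at most two.

**Definition.** For an integer $r\ge0$ and $K\ge1$, the class $\mathcal W_r(K)$ consists of the symmetric matrices $A$, of any size, such that
$$A_0\preceq A\preceq KA_0,\qquad A_0=(W^{-1}+GG^\top)^{-1},\tag{1}$$
for some pairwise $W$ and some matrix $G$ with $r$ columns. We write $h=r+1$ and $K_r=hK$.

The class is unchanged by rescaling the variables. The matrix $W$ need not be sparse or share the zeros of $A$. The procedure uses $r$, the basic choice being $r=0$. It does not use $W$, $G$, $K$, $d$ or $s$.

### 2.2 Paired Stepwise Search

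For a set $T$ not containing $i$, let $\hat\beta_i(T)$ be the least squares coefficients of $y_i$ on $y_T$, extended by zeros. Let $R_i(T)$ be the residual sum of squares divided by $n$. Fix an error probability $\alpha\in(0,1)$ and put
$$\lambda_0=6400\,\log(2p/\alpha)/n .$$
For $\lambda_0\le\lambda\le1/(12h)$, the search at node $i$ is as follows.

1. Start from $T=\emptyset$.
2. Among the sets $E$ of at most $2h$ indices other than $i$, find one that minimizes $R_i(T\cup E)$. If $\log R_i(T)-\log R_i(T\cup E)>3h\lambda$, replace $T$ by $T\cup E$ and repeat this step.
3. If some $l\in T$ has $\log R_i(T\setminus l)-\log R_i(T)\le\lambda$, delete one such $l$ and go back to step 2. Otherwise stop.

As a safeguard, the search is halted after $\lceil 3/(h\lambda)\rceil$ additions. Hence every set visited has at most $7/\lambda$ elements. Denote the output by $T_i(\lambda)$. With $\hat\beta_i=\hat\beta_i(T_i(\lambda))$, the estimator $\hat\theta_\lambda$ has entries
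$$\hat\rho^{ij}=\operatorname{sign}(\hat\beta_{ij})\sqrt{(\hat\beta_{ij}\hat\beta_{ji})_+}.\tag{2}$$

Alternating additions and deletions follows T. Zhang (2011). The difference lies in the size of the additions, and three variables show why it matters. Take
$$\rho^{12}=s,\qquad \rho^{13}=-s,\qquad \rho^{23}=1-3s^2,$$
with $s$ small. Then $\Omega$ is pairwise. Either $y_2$ or $y_3$ alone lowers the log residual variance of $y_1$ by about $1.5s^4$. Together they lower it by about $s^2$.

### 2.3 Tuning

We run the search for all $\lambda=2^k\lambda_0\le1/(12h)$, $k=0,1,\dots$. Among the outputs at node $i$, let $\hat N_i$ minimize
$$BIC_i(T)=n\log R_i(T)+n\lambda_0|T|.$$
This is the criterion of Peng et al. (2009) with a penalty of order $\log p$, as in Chen and Chen (2008). The `pairstep` estimator $\hat\theta$ is given by (2) with $\hat\beta_i=\hat\beta_i(\hat N_i)$. For fixed $r$, the whole computation takes $O(np^{2r+3})$ arithmetic operations.

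## 3 EXAMPLES

**Bounded eigenvalues.** Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $\Sigma$, with unit eigenvectors $u_a$. For $r<p$, take $W^{-1}=\mu_{r+1}I$ and $GG^\top=\sum_{a\le r}(\mu_a-\mu_{r+1})u_au_a^\top$. This gives $\Omega\in\mathcal W_r(\mu_{r+1}/\mu_p)$. Thus C1 is covered by $r=0$, and in general the $r$ largest eigenvalues are unrestricted.

**Walk-summable networks.** A model is walk-summable if the matrix of absolute partial correlations, with zero diagonal, has spectral radius below one (Malioutov et al. 2006). All attractive models and all models on forests have this property. It is equivalent to $\Omega$ being diagonally dominant after a rescaling of the variables (see Kelner et al. 2020, Section 3). In that scale,
$$x^\top\Omega x=\sum_{j<k}|\sigma^{jk}|\big(x_j+\operatorname{sign}(\sigma^{jk})x_k\big)^2+\sum_j\Big(\sigma^{jj}-\sum_{k\ne j}|\sigma^{jk}|\Big)x_j^2 .$$
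Hence $\Omega\in\mathcal W_0(1)$, whatever its condition number.

**Networks of neither kind.** Let $\mathcal L$ be the Laplacian of a cycle on $p\ge5$ nodes, and let $\Omega=\mathcal L+\mathcal L^2+\varepsilon I$ with $0<\varepsilon<1$. The absolute partial correlations in each row sum to $12/(8+\varepsilon)$, so the model is not walk-summable. Its condition number exceeds $8/\varepsilon$. Nevertheless, $W=\mathcal L+\varepsilon I$ shows that $\Omega\in\mathcal W_0(5)$.

**Hub networks.** Suppose that deleting the rows and columns of $r$ hubs from $\Omega$ leaves a matrix $A$ with $W\preceq A\preceq KW$, where $W$ is pairwise. The edges at the hubs are arbitrary. Conditioning on the hubs gives $\Sigma=(A^{-1}\oplus0)+GG^\top$, where $G$ has $r$ columns. Therefore
$$\Sigma\preceq(W^{-1}\oplus\mu_pI_r)+GG^\top\preceq(K+1)\Sigma,$$
and $\Omega\in\mathcal W_r(K+1)$.

## 4 ASYMPTOTICS

The results of this section hold for finite $n$ and $p$, under a single regularity condition.

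**W:** $\Omega\in\mathcal W_r(K)$.

We proceed in three steps. Theorem 1 bounds the estimation error with no assumption on the signal. Theorem 2 recovers individual neighborhoods. Theorem 3, the main result, then follows.

Let $\tilde\rho^{ij}$ be the sample partial correlation of $y_i$ and $y_j$ given the other variables in $T_i(\lambda)\cup T_j(\lambda)$. Conditioning on this union is the double selection idea of Belloni et al. (2014). Let $\rho^{ij}_{\rm or}$ be the oracle version, which uses $N_i\cup N_j$.

**Theorem 1** (estimation without a signal condition). *Suppose that W holds and that $K_r\lambda_0\le\lambda\le1/(12K_rd)$. Then, with probability at least $1-\alpha$:*

- *$|T_i(\lambda)\cup N_i|\le1000K_r^2d_i$ for all $i$;*
- *$\|\hat\theta_\lambda-\theta\|_2\le46K_r\sqrt{q\lambda}$;*
- *$\max_{i<j}|\tilde\rho^{ij}-\rho^{ij}_{\rm or}|\le CK_rd\lambda$, where $C$ is an absolute constant.*

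Next, define the local signal size
$$s_i=\min\big\{|\operatorname{Corr}(y_i,y_j\mid y_{U\setminus j})|:\ j\in N_i\subseteq U,\ i\notin U,\ |U|\le1000K_r^2d_i\big\},$$
with $s_i=1$ if $d_i=0$. Lemma S-4 shows that $s_i\ge s$.

**Theorem 2** (recovery of a neighborhood). *Suppose that W holds. With probability at least $1-\alpha$, we have $\hat N_i=N_i$ for every $i$ such that $s_i^2\ge2048K_r^3\lambda_0$.*

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose that W holds and that*
$$n\ge C_0K_r^3\,\frac{\log(2p/\alpha)}{s^2}.\tag{3}$$
*Then, with probability at least $1-\alpha$:*

- *(sign consistency) $\operatorname{sign}(\hat\rho^{ij})=\operatorname{sign}(\rho^{ij})$ for all $i<j$;*
- *(estimation consistency)*
$$\|\hat\theta-\theta\|_2\le4\sqrt{\frac{q\log(3/\alpha)}{n}},\qquad \|\hat\theta-\theta\|_\infty\le6\sqrt{\frac{\log(2p/\alpha)}{n}}.$$

**Remark 1.** In the setting of Peng et al. (2009), W holds with $r=0$ and bounded $K$. Take $\alpha=n^{-\eta}$, as they do. Then (3) asks only that $s\ge C\sqrt{\log n/n}$, and the $\ell_2$ error is $O(\sqrt{q\log n/n})$. This gains more than a factor $q$ in the signal and more than a factor $\sqrt q$ in the error.

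**Remark 2.** For fixed $K_r$ and $\alpha$, the order in (3) is optimal, by the argument of Wang et al. (2010). Consider the $\binom p2$ models with unit variances and a single edge of strength $s\le1/2$. Each lies in $\mathcal W_0(1)$, and its Kullback–Leibler divergence from $N(0,I)$ is $-\frac12\log(1-s^2)\le s^2$. For $p\ge3$, Fano's inequality shows that any estimator fails on one of them with probability at least
$$1-\frac{ns^2+\log2}{\log\binom p2}.$$

**Remark 3.** Theorem 2 applies next to hubs whose degree far exceeds $n$. Let $y_l=y_1+\epsilon_l$ for $l\ge2$, with $y_1$ and the $\epsilon_l$ independent standard normal. Here $s=p^{-1/2}$, but $s_l\ge1001^{-1/2}$ at every leaf. So all leaves find their hub from $O(\log p)$ observations.

**Remark 4.** Let $K_r$ be bounded, $\lambda=K_r\lambda_0$ and $\alpha=1/p\to0$. If $d\log p=o(\sqrt n)$, Theorem 1 gives $\tilde\rho^{ij}-\rho^{ij}_{\rm or}=o_P(n^{-1/2})$ uniformly in $i,j$. Ren et al. (2015) proved oracle equivalence in this range under C1.

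## 5 SUMMARY

We have shown that stepwise regression with paired additions recovers the signed concentration network in polynomial time from an optimal number of observations, up to a constant. The guarantee covers bounded eigenvalues, walk-summability and a bounded number of arbitrary hubs. No sparsity assumption is needed, since W and the signal size already bound the degrees.

The theorems concern `pairstep` and make no claim about `space` itself. The numerical constants are large, and neither they nor the power of $K_r$ have been optimized. We have not studied the procedure numerically or for non-Gaussian data.

## REFERENCES

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81.

Boman, E., Chen, D., Parekh, O. and Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra Appl.* 405.

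Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95.

Das, A. and Kempe, D. (2011). Submodular meets spectral. *ICML*.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dempster, A. (1972). Covariance selection. *Biometrics* 28.

Foster, R. (1949). The average impedance of an electrical network. *Reissner Anniversary Volume*.

Johnson, C., Jalali, A. and Ravikumar, P. (2012). High-dimensional sparse inverse covariance estimation using greedy methods. *AISTATS*.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*; arXiv:1905.01282.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents. *COLT*.

Khare, K., Oh, S.-Y. and Rajaratnam, B. (2015). A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. *JRSS B* 77.

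Lee, S., Bang, J., Kim, Y., Choi, H., Oh, S.-Y. and Won, J.-H. (2025). Learning massive-scale partial correlation networks in clinical multi-omics studies with HP-ACCORD. arXiv:2412.11554.

Malioutov, D., Johnson, J. and Willsky, A. (2006). Walk-sums and belief propagation in Gaussian graphical models. *JMLR* 7.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34.

Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*; arXiv:1703.04886.

Peng, J., Wang, P., Zhou, N. and Zhu, J. (2009). Partial correlation estimation by joint sparse regression models. *JASA* 104; arXiv:0811.4463.

Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.

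Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Wang, W., Wainwright, M. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57.

# Supplemental Material

## Part I

This part collects the properties of $\mathcal W_r(K)$ that we need. For a positive definite $A$ and an index set $V$, write $A_{[V]}=((A^{-1})_{VV})^{-1}$. This is a Schur complement, and
$$x^\top A_{[V]}x=\min\{u^\top Au:u_V=x\}.\tag{S-1}$$
In particular, $\Omega_{[V]}$ is the concentration matrix of $y_V$.

**Lemma S-1.** *If $A\in\mathcal W_r(K)$, then $A_{VV}$ and $A_{[V]}$ belong to $\mathcal W_r(K)$.*

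*Proof.* Both operations preserve the order $\preceq$ and commute with positive scalars. It therefore suffices to show that they preserve the form of $A_0$ in (1).

Clearly $W_{VV}$ is pairwise. The matrix $W-A_0$ is positive semidefinite of rank at most $r$. So is its principal submatrix on $V$, and hence so is $((A_0)_{VV})^{-1}-(W_{VV})^{-1}$. This settles the first operation.

For the second, $(A_0^{-1})_{VV}=(W_{[V]})^{-1}+(GG^\top)_{VV}$, so we must show that $W_{[V]}$ is pairwise. By (S-1) we may minimize over one coordinate $t$ at a time. The squares that involve $t$ have the form $(a_et-u_e)^2$, where $u_e$ is a multiple, possibly zero, of one other coordinate. Lagrange's identity gives
$$\min_t\sum_e(a_et-u_e)^2=\frac{\sum_{e<e'}(a_eu_{e'}-a_{e'}u_e)^2}{\sum_ea_e^2}.$$
Each square on the right involves at most two coordinates. ∎

**Lemma S-2.** *If $A\in\mathcal W_r(K)$, then $A\preceq4K_r\operatorname{diag}(A)$.*

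*Proof.* It suffices to show that $A_0\preceq4h\operatorname{diag}(A_0)$. Rescale so that $\operatorname{diag}(W)=I$. The inequality $(a+b)^2\le2a^2+2b^2$ gives $W\preceq2I$. Thus $0\preceq W-A_0\preceq2I$, and the trace of this matrix is at most $2r$.

Write $a_j=(A_0)_{jj}$ and $J=\{j:a_j<1/2\}$. Then $|J|\le4r$. By the triangle inequality,
$$\sqrt{x^\top A_0x}\le\sum_{j\in J}\sqrt{a_j}\,|x_j|+\sqrt2\,\|x_{J^c}\|_2\le\sqrt{4r}\Big(\sum_{J}a_jx_j^2\Big)^{1/2}+2\Big(\sum_{J^c}a_jx_j^2\Big)^{1/2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

The next lemma is the inequality for greedy selection. It plays the role of the submodularity ratio of Das and Kempe (2011). The trace identity in its proof is the matrix form of Foster's (1949) theorem on effective resistances.

**Lemma S-3.** *Let $A\in\mathcal W_r(K)$ be $m\times m$, and let $x\in\mathbb R^m$. There is a set $E$ with $|E|\le2h$ such that*
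$$\min\{u^\top Au:u_E=x_E\}\ge\frac{x^\top Ax}{Km}.$$

*Proof.* Let
$$t=\max_{|E|\le2h}\min\{u^\top A_0u:u_E=x_E\}.$$
By (1), it suffices to show that $x^\top A_0x\le mt$. The Woodbury formula gives
$$u^\top A_0u=\min_{z\in\mathbb R^r}\big\{(u-Gz)^\top W(u-Gz)+\|z\|_2^2\big\}.\tag{S-2}$$
Write $W=\sum_eb_eb_e^\top$ and $\ell_e=b_e^\top W^{-1}b_e$. Then $\sum_e\ell_e=\operatorname{tr}(W^{-1}W)=m$. By Cauchy–Schwarz, $(b_e^\top v)^2\le\ell_e\,v^\top Wv$ for every $v$. Define the convex sets
$$C_e=\big\{z\in\mathbb R^r:\ (b_e^\top(x-Gz))^2/\ell_e+\|z\|_2^2\le t\big\}.$$

Take at most $r+1$ of the vectors $b_e$, and let $E$ be the union of their supports. Since $|E|\le2h$, there are $u$ and $z$ with $u_E=x_E$ for which the expression in braces in (S-2) is at most $t$. For each chosen $e$ we have $b_e^\top x=b_e^\top u$, and so $z\in C_e$.

Thus any $r+1$ of the sets $C_e$ intersect. By Helly's theorem in $\mathbb R^r$, they all contain a common point $z$. (For $r=0$ this is immediate.) Using (S-2) again,
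$$x^\top A_0x\le\sum_e(b_e^\top(x-Gz))^2+\|z\|_2^2\le m(t-\|z\|_2^2)+\|z\|_2^2\le mt.\qquad∎$$

Rescaling the variables does not affect the selected sets, the estimated partial correlations or condition W. From now on we therefore assume that $\sigma^{jj}=1$ for all $j$. Then $\beta_{ij}=\rho^{ij}$ and $\operatorname{Var}(\epsilon_i)=1$.

**Lemma S-4.** *Under W, $s_i\ge s$ and $d_is_i^2\le4K_r$.*

*Proof.* Let $U\supseteq N_i$ with $i\notin U$. The regression of $y_i$ on $y_U$ is the full regression. So row $i$ of $\Omega_{[U\cup i]}$ agrees with row $i$ of $\Omega$, and
$$\operatorname{Corr}(y_i,y_j\mid y_{U\setminus j})^2=\beta_{ij}^2/(\Omega_{[U\cup i]})_{jj}.\tag{S-3}$$
The denominator is at most $1$ by (S-1). This proves $s_i\ge s$.

Next, let $B$ be $\Omega_{[N_i\cup i]}$ rescaled to have unit diagonal. Lemmas S-1 and S-2 give $B\preceq4K_rI$, and hence $B^2\preceq4K_rB$. Therefore $d_is_i^2\le(B^2)_{ii}\le4K_r$. ∎

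## Part II

We now prove Theorems 1–3, beginning with three further lemmas. We may assume $\lambda_0\le1$, since otherwise the theorems are vacuous. Let $S$ be the sample second moment matrix, and put
$$L=\log(2p/\alpha),\qquad\nu=16L/n=\lambda_0/400.$$
For $d_i\le1/\lambda_0$ and $j\in N_i$, define
$$g_{ij}=\frac{\sqrt n\,(\hat\beta_{ij}(N_i)-\beta_{ij})}{\sqrt{((S_{N_iN_i})^{-1})_{jj}}}.$$
Conditionally on the observations of all variables other than $y_i$, this is standard normal.

**Lemma S-5.** *There is an event $\mathcal E$ of probability at least $1-\alpha/2$ on which:*

- **E1:** *$\frac12\Sigma_{VV}\preceq S_{VV}\preceq\frac32\Sigma_{VV}$ whenever $|V|\le16/\lambda_0$;*
- **E2:** *$R_i(N_i)-R_i(N_i\cup F)\le|F|\nu$ for all $i$ and all $F$ not containing $i$;*
- **E3:** *$g_{ij}^2\le n\nu$ whenever $g_{ij}$ is defined.*

*Proof.* The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Apply this to the whitened data on each set of size
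$$k=\min(p,\lfloor16/\lambda_0\rfloor)\le n/(400L),$$
with $t=\sqrt n/10$. It follows that E1 fails with probability at most $2p^ke^{-n/200}\le2e^{-n/400}\le\alpha/4$.

Given the observations of the other variables, $n\{R_i(N_i)-R_i(N_i\cup F)\}$ is chi-square with at most $|F|$ degrees of freedom. Since $\mathbb Ee^{\chi_f^2/4}=2^{f/2}$,
$$P(\chi^2_f>16fL)\le(\sqrt2e^{-4L})^f.$$
So E2 fails with probability at most $p\sum_{f\ge1}(\sqrt2pe^{-4L})^f\le\alpha/16$. Likewise, E3 fails with probability at most $\sqrt2p^2e^{-4L}\le\alpha/16$. ∎

From here on we assume W and work on $\mathcal E$. By E1 and Lemma S-1, for $|V|\le16/\lambda_0$,
$$(S_{VV})^{-1}\in\mathcal W_r(3K),\qquad(S_{VV})^{-1}\preceq2\,\Omega_{[V]}.\tag{S-4}$$
In particular, the diagonal entries of $(S_{VV})^{-1}$ are at most $2$.

Fix a node $i$ with $d_i\le1/\lambda_0$, and drop the subscript $i$ from $N$, $R$, $\beta$ and $\hat\beta$. For a set $T$ with $i\notin T$ and $|T|\le7/\lambda_0$, write
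$$U=T\cup N,\quad M=N\setminus T,\quad F=T\setminus N,\quad m=|M|,\quad f=|F|,$$
$$P=(S_{UU})^{-1},\qquad\Delta=\hat\beta(T)-\hat\beta(N).$$
The quantity $1/R(T)$ is the $(i,i)$ entry of $(S_{T\cup i,T\cup i})^{-1}$. Hence E1 gives
$$R(T)\ge R(U)\ge\tfrac12,\qquad R(U)\le R(N)\le\tfrac32.\tag{S-5}$$

**Lemma S-6.** *For every such $T$:*

*(a) if $m\ge1$, some $E\subseteq M$ with $|E|\le2h$ satisfies*
$$\frac1{R(T\cup E)}-\frac1{R(T)}\ge\frac1{3Km}\Big(\frac1{R(U)}-\frac1{R(T)}\Big);$$

*(b) $\displaystyle\sum_{j\in U}\Delta_j^2/P_{jj}\le24K_r\{R(T)-R(U)+f\nu\}$.*

*Proof.* (a) Let $B=(S_{U\cup i,U\cup i})^{-1}$, $A=B_{MM}$ and $x=A^{-1}B_{Mi}$. By (S-1), for every $E\subseteq M$,
$$1/R(T\cup E)=\min\{v^\top Bv:v_i=1,\ v_{T\cup E}=0\}.$$
When $v_i=1$ and $v_T=0$, completing the square gives
$$v^\top Bv=1/R(T)+(v_M+x)^\top A(v_M+x).$$
Therefore
$$1/R(T\cup E)-1/R(T)=\min\{u^\top Au:u_E=x_E\}.$$
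For $E=M$ the right side equals $x^\top Ax$. By (S-4) and Lemma S-1, $A\in\mathcal W_r(3K)$. Now apply Lemma S-3.

(b) Lemma S-2 gives $P\preceq12K_r\operatorname{diag}(P)$. Inverting this inequality,
$$\sum_{j\in U}\Delta_j^2/P_{jj}\le12K_r\,\Delta^\top S\Delta.$$
In the seminorm defined by $S$, the squared distances of $\hat\beta(T)$ and $\hat\beta(N)$ from $\hat\beta(U)$ are $R(T)-R(U)$ and $R(N)-R(U)$. With E2, this gives $\Delta^\top S\Delta\le2\{R(T)-R(U)\}+2f\nu$. ∎

**Lemma S-7.** *Suppose that $K_r\lambda_0\le\lambda\le1/\{12K_r\max(d_i,1)\}$. Then the search at node $i$ stops before the safeguard is reached, and $T=T_i(\lambda)$ satisfies*
$$R(T)-R(U)\le18K_rm\lambda,\qquad f\le996K_r^2m,\qquad\sum_{j\in U}\Delta_j^2/P_{jj}\le500K_r^2m\lambda.$$

*Proof.* Since $h\lambda\le1/12$, we have $e^{3h\lambda}\le1+4h\lambda$.

*Stopping.* Suppose the current set has $R>3$. By Lemma S-6(a) and (S-5), the best addition raises $1/R$ by more than $1/(9Kd_i)$. The relative increase then exceeds $1/(3Kd_i)\ge4h\lambda$, so the addition is accepted. Thus the search reaches $R\le3$ after $t_0\le3Kd_i+1$ additions and no deletions.

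Now consider $Q=\log R(T)+\lambda|T|$. At that moment $Q\le\log3+2h\lambda t_0$, and at all times $Q\ge-\log2$. Each addition lowers $Q$ by more than $h\lambda$, and no deletion raises it. Since $3t_0\le1/(h\lambda)$, the total number of additions is at most
$$\frac{\log6}{h\lambda}+3t_0<\frac3{h\lambda}.$$
So the search ends at a set where neither step applies.

*Missing variables.* No addition is accepted, so $1/R(T\cup E)\le(1+4h\lambda)/R(T)$ whenever $|E|\le2h$. If $m\ge1$, Lemma S-6(a) yields
$$\frac1{R(U)}-\frac1{R(T)}\le\frac{12K_rm\lambda}{R(T)}.$$
This is trivially true if $m=0$. Multiplying by $R(T)R(U)$ and using (S-5) proves the first claim. Since $24K_r\nu\le0.06\lambda$, Lemma S-6(b) now gives
$$\sum_{j\in U}\Delta_j^2/P_{jj}\le432K_r^2m\lambda+0.06f\lambda.\tag{S-6}$$

*False variables.* Let $P'=(S_{TT})^{-1}$. No deletion is accepted, so for $l\in F$,
$$\Delta_l^2/P'_{ll}=\hat\beta_l(T)^2/P'_{ll}=R(T\setminus l)-R(T)>\lambda R(T)\ge\lambda/2.\tag{S-7}$$
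We must pass from $P'_{ll}$ to $P_{ll}$, which can be much larger when $y_l$ is a proxy for a missing variable. The matrix
$$P_{TT}-P'=P_{TM}(P_{MM})^{-1}P_{MT}$$
is positive semidefinite of rank at most $m$. It is bounded above by $P_{TT}\preceq12K_r\operatorname{diag}(P_{TT})$. Normalizing by this diagonal and taking the trace,
$$\sum_{l\in T}(1-P'_{ll}/P_{ll})\le12K_rm.$$
Every term in this sum is non-negative. Together with (S-7), this gives
$$\sum_{l\in F}\Delta_l^2/P_{ll}\ge\frac\lambda2\,(f-12K_rm).$$
Comparing with (S-6), we obtain $0.44f\le438K_r^2m$, which implies the second claim. Substituting it into (S-6) gives the third. ∎

*Proof of Theorem 1.* Lemma S-7 applies at every node. The first statement follows from $|U|=d_i+f$ and $m\le d_i$.

Since $P_{jj}\le2$, we have $\|\Delta\|_2^2\le1000K_r^2d_i\lambda$. By (S-4) and E3, for $j\in N_i$,
$$(\hat\beta_{ij}(N_i)-\beta_{ij})^2\le2g_{ij}^2/n\le2\nu.\tag{S-8}$$
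Hence $\|\hat\beta_i(T_i(\lambda))-\beta_i\|_2\le32K_r\sqrt{d_i\lambda}$. The estimate (2) lies between $\hat\beta_{ij}$ and $\hat\beta_{ji}$, and $\beta_{ij}=\beta_{ji}=\rho^{ij}$. Therefore
$$|\hat\rho^{ij}-\rho^{ij}|\le\max\big(|\hat\beta_{ij}-\beta_{ij}|,\ |\hat\beta_{ji}-\beta_{ji}|\big).\tag{S-9}$$
Squaring, summing and using $\sum_id_i=2q$ proves the second statement.

For the third, put
$$V_1=T_i(\lambda)\cup T_j(\lambda)\cup\{i,j\},\qquad V_2=N_i\cup N_j\cup\{i,j\},\qquad V=V_1\cup V_2.$$
Then $|V|\le16/\lambda_0$ and $|V|\le2000K_r^2d+2$. By Lemma S-7 and E2, for $a=1,2$,
$$0\le R_i(V_a\setminus i)-R_i(V\setminus i)\le18K_rd\lambda+|V|\nu\le24K_rd\lambda.$$
These residual variances all lie in $[1/2,3]$, and the same bounds hold at node $j$.

Let $\Pi(V)$ be the $\{i,j\}$ block of $(S_{VV})^{-1}$. Its diagonal entries are $1/R_i(V\setminus i)$ and $1/R_j(V\setminus j)$. By (S-1), $\Pi(V)-\Pi(V_a)$ is positive semidefinite. Its diagonal entries, and hence all its entries, are at most $96K_rd\lambda$ in absolute value. The function $-\Pi_{12}/\sqrt{\Pi_{11}\Pi_{22}}$ is Lipschitz on the positive semidefinite matrices with diagonal entries in $[1/3,2]$. Its values at $\Pi(V_1)$ and $\Pi(V_2)$ are $\tilde\rho^{ij}$ and $\rho^{ij}_{\rm or}$, so the claim follows. ∎

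*Proof of Theorem 2.* Fix $i$ with $s_i^2\ge2048K_r^3\lambda_0$. Choose $\lambda=2^k\lambda_0$ in $[K_r\lambda_0,2K_r\lambda_0)$. By Lemma S-4,
$$K_r\lambda\max(d_i,1)\le4K_r^2\lambda/s_i^2\le1/256.$$
So $\lambda$ belongs to the grid of Section 2.3, and Lemmas S-6 and S-7 apply.

First consider any $T$ with $|T|\le7/\lambda_0$ and $|U|\le1000K_r^2d_i$, and let $j\in M$. By (S-1) and (S-4),
$$((S_{NN})^{-1})_{jj}\le P_{jj}\le2(\Omega_{[U\cup i]})_{jj}.$$
The right inequality and (S-3) give $|\beta_j|/\sqrt{P_{jj}}\ge s_i/\sqrt2$. The left inequality and E3 give $|\hat\beta_j(N)-\beta_j|/\sqrt{P_{jj}}\le\sqrt\nu$. Since $\Delta_j=-\hat\beta_j(N)$,
$$\sum_{j\in M}\Delta_j^2/P_{jj}\ge m\big(s_i/\sqrt2-\sqrt\nu\big)^2\ge1000K_r^3\lambda_0m.\tag{S-10}$$

By Lemma S-7, this applies to $T=T_i(\lambda)$, for which the left side is at most $500K_r^2\lambda m$. As $\lambda<2K_r\lambda_0$, we must have $m=0$, and then $f=0$. Thus $N$ is one of the candidates compared in Section 2.3.

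It remains to show that $N$ beats every other $T$ with $|T|\le7/\lambda_0$. By E2 and (S-5), $\log\{R(N)/R(U)\}\le2f\nu\le f\lambda_0/2$. Hence
$$\frac{BIC_i(T)-BIC_i(N)}n\ge\log\frac{R(T)}{R(U)}+\lambda_0\Big(\frac f2-m\Big).\tag{S-11}$$
This is positive if $f>2m$. If $f\le2m$, then $m\ge1$ and $|U|\le3d_i$. In that case (S-10) and Lemma S-6(b) give $R(T)-R(U)\ge39m\lambda_0$, so
$$R(T)/R(U)\ge1+26m\lambda_0.$$
Now $0<m\lambda_0\le1$, and $\log(1+26x)>x$ on $(0,1]$. So (S-11) is again positive, and $\hat N_i=N$. ∎

*Proof of Theorem 3.* Take $C_0=2048\cdot6400$. By (3) and Lemma S-4, every node satisfies the hypothesis of Theorem 2. So on $\mathcal E$ we have $\hat N_i=N_i$ for all $i$. Then $\hat\rho^{ij}=0$ on the non-edges. On the edges, (S-8) and (S-9) give
$$|\hat\rho^{ij}-\rho^{ij}|\le\sqrt{2\nu}=\sqrt{32L/n}<s.$$
This proves sign consistency and the $\ell_\infty$ bound.

For the $\ell_2$ bound we may assume $q\ge1$. Let $\bar g$ be the average of the $2q$ variables $g_{ij}^2$. Whatever their dependence, Jensen's inequality gives $\mathbb Ee^{\bar g/4}\le\sqrt2$. Thus $\bar g\le4\log(3/\alpha)$ with probability at least $1-\alpha/2$. On the intersection of this event with $\mathcal E$, (S-8) and (S-9) give
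$$\|\hat\theta-\theta\|_2^2\le\frac{4q\bar g}n\le\frac{16q\log(3/\alpha)}n.\qquad∎$$

## Part III

Finally, we count operations, with $r$ fixed. Forming $S$ costs $O(np^2)$. During a search we store
$$(S_{TT})^{-1},\qquad (S_{TT})^{-1}S_{T\cdot},\qquad C=S-S_{\cdot T}(S_{TT})^{-1}S_{T\cdot}.$$
The inverses exist almost surely, because all sets involved have fewer than $n$ elements. When one variable enters or leaves, rank-one formulas update these matrices in $O(p^2)$ operations.

For $E$ disjoint from $T\cup i$,
$$R_i(T\cup E)=C_{ii}-C_{iE}(C_{EE})^{-1}C_{Ei}.$$
So one pass through step 2 costs $O(p^{2h})$. In step 3, deleting $l$ raises $R_i$ by $\hat\beta_{il}(T)^2/((S_{TT})^{-1})_{ll}$, so one pass costs $O(p)$.

The safeguard limits each search to $O(1/\lambda)$ passes. Summing over the grid gives $O(1/\lambda_0)=O(n)$ passes per node. The total cost is therefore $O(np^{2h+1})=O(np^{2r+3})$.
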